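# Optimal Distributed Online Prediction Without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mini-batching lets a network of processors predict online with asymptotically the same regret as one fast processor, provided that the loss is smooth. We show that smoothness is unnecessary. For convex Lipschitz losses, $m$ stochastic inputs, subgradient variance $\sigma^2$ and a domain of radius $D$, we give a distributed algorithm with expected regret $D\sigma\sqrt m+O((m\log m)^{1/3})$. The Lipschitz constant, the dimension $n$ and the network latency appear only in the second term, and the leading constant cannot be reduced. The same update rule solves non-smooth stochastic optimization to accuracy $\epsilon$ with $O(\sigma^2D^2/\epsilon^2)+\tilde O(n^2)$ subgradients, which removes a factor of $n$ from the variance term of the stochastic cutting plane bound. Finally, we prove that $\tilde O(\sigma^2D^2/\epsilon^2+n)$ subgradients do not suffice, answering a question of Marsden, O'Carroll, Sidford and Zhang.

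## 1. Introduction

When inputs arrive faster than one machine can handle them, an online predictor has to run on a network. The usual approach is to average gradients over mini-batches. Averaging reduces the variance of a gradient but leaves its mean unchanged, so it helps only if the regret of the update rule is governed by the variance. This is well understood for smooth losses. Here we study losses that need not be smooth, such as the hinge loss and the absolute loss.

We begin with the prediction problem. Inputs $z_1,z_2,\ldots$ are drawn independently from an unknown distribution. The learner commits to a point $w_i$ in a closed convex set $W\subseteq\mathbb R^n$ and then pays $f(w_i,z_i)$, where $f$ is convex in its first argument. Let $F(w)=\mathbb E_z f(w,z)$, and let $w^\star$ minimize $F$ over $W$. The regret is
$$R(m)=\sum_{i=1}^m\bigl(f(w_i,z_i)-f(w^\star,z_i)\bigr).$$
We write $D$ for the radius of $W$, $G$ for the Lipschitz constant of $F$, and $\sigma^2$ for the variance of a stochastic subgradient. We also set $\Gamma=\sqrt{G^2+\sigma^2}$.

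Our network model is that of Dekel, Gilad-Bachrach, Shamir and Xiao (2012). The stream is divided among $k$ nodes, which communicate through a vector-sum operation. While one such operation is in progress, $\mu$ further inputs arrive and must be served. The main theorem of Dekel et al. (their Theorem 4) says that, for smooth losses, the *distributed mini-batch* (DMB) algorithm has expected regret $O(D\sigma\sqrt m)+O(m^{1/3})$, with a leading term that is free of $k$ and $\mu$. They ask whether smoothness is necessary, and leave the non-smooth case open.

Later work offers two ways to handle non-smooth losses, and each gives up part of this guarantee. Randomized smoothing (Duchi et al., 2012) tolerates large batches, but its leading term is proportional to $\Gamma$, which can exceed $\sigma$ by an arbitrary factor. Second-order and cutting plane methods (van Erven and Koolen, 2016; Marsden et al., 2025) remove $G$ from the leading term, but replace $\sigma$ by $\sigma\sqrt n$.

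We present an update rule, the *split Newton step*, that avoids both losses. It has two main properties.

- Inside the DMB algorithm, it has expected regret
$$D\sigma\sqrt m+O\Bigl(D\,(\sigma^2\Gamma\mu\, nm\log m)^{1/3}+\mu\Gamma Dn\log m\Bigr).$$
This requires no smoothness and no moment of the noise beyond the second. No gradient-based algorithm, even a serial one, has a smaller leading constant in all dimensions.
- In stochastic optimization, it reaches accuracy $\epsilon$ with $O(\sigma^2D^2/\epsilon^2)+\tilde O(n^2)$ subgradients. Here $\tilde O$ hides polylogarithmic factors, and $G$ enters only through them.

Marsden et al. (2025, Open Problem 1) ask whether $\tilde O(\sigma^2D^2/\epsilon^2+n)$ subgradients always suffice. The second property gives this rate whenever $\epsilon\le\sigma D/n$. We also prove that the answer is negative in general.

Our starting point is the online Newton step of Hazan et al. (2007), which builds a preconditioner from the outer products $gg^\top$ of stochastic gradients. These products are biased by the covariance of the noise, and the bias is the source of the factor $\sqrt n$. We split each mini-batch in two and multiply the two independent averages. This removes the bias, but the resulting matrices are indefinite. The main step of the analysis shows that their sum can be made positive definite at a lower-order cost.

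Section 2 presents the update rule and its serial regret bound. Section 3 proves the distributed bound and discusses its optimality. Section 4 treats stochastic optimization. We compare with earlier work in Section 5 and conclude in Section 6. The serial analysis is in Appendix A, and the lower bounds are proved in Appendix B.

## 2. Variance Bounds for a Serial Algorithm

We use $\|\cdot\|$ for the Euclidean norm and write $\|v\|_A^2=v^\top Av$. Let $g(w,z)$ be a measurable choice of subgradient of $f(\cdot,z)$ at $w$. Its mean $\bar g(w)=\mathbb E_z g(w,z)$ is a subgradient of $F$. We make three assumptions, with known constants $D,G>0$ and $\sigma\ge0$.

- *Bounded domain:* $\|w-w_1\|\le D$ for all $w\in W$, where $w_1\in W$ is the initial predictor.
- *Bounded mean subgradient:* $\|\bar g(w)\|\le G$ for all $w\in W$.
- *Bounded variance:* $\mathbb E_z\|g(w,z)-\bar g(w)\|^2\le\sigma^2$ for all $w\in W$.

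If we know only that $\|w^\star-w_1\|\le D$, we intersect $W$ with the ball of radius $D$ around $w_1$. A smooth $F$ has bounded gradients on this set. Thus every problem covered by the main theorem of Dekel et al. satisfies our assumptions for some $G$.

### 2.1 The Split Newton Step

The rule has parameters $\alpha,\gamma>0$ and starts from $Q_0=0$, $\beta_0=0$ and $A_0=\alpha I$. At step $j$ it receives two vectors $g_j',g_j''$, forms $g_j=(g_j'+g_j'')/2$, and sets
$$
\begin{aligned}
Q_j&=Q_{j-1}+\tfrac12\bigl(g_j'(g_j'')^\top+g_j''(g_j')^\top\bigr),\\
\beta_j&=\max\{\beta_{j-1},\,-\lambda_{\min}(Q_j)\},\\
A_j&=\alpha I+\gamma\,(Q_j+\beta_jI),\\
w_{j+1}&=\operatorname*{arg\,min}_{w\in W}\ \Bigl\{\langle g_j,w\rangle+\tfrac12\|w-w_j\|_{A_j}^2\Bigr\}.
\end{aligned}\tag{1}
$$
The shift $\beta_j$ ensures that $A_j\succeq\alpha I$. We analyze $T$ steps of the rule under the following condition, which has a parameter $s\ge0$.

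**Condition H.** There is a filtration $(\mathcal F_j)_{j\ge0}$ such that $g_j'$ and $g_j''$ are $\mathcal F_j$-measurable. Given $\mathcal F_{j-1}$, they are independent, have a common mean $h_j$ with $\|h_j\|\le G$, and each has variance at most $2s^2$.

Under this condition, $g_j$ has conditional variance at most $s^2$.

### 2.2 A Regret Bound for Non-Smooth Loss Functions

**Theorem 1.** *Suppose that Condition H holds with $h_j=\bar g(w_j)$ and $2s^2\le\sigma^2$. Let $\theta\in(0,1/4]$ and $\Lambda\ge16+n\ln(1+T)$. Then rule (1), with*
$$\gamma=\frac{\theta}{\Gamma D},\qquad \alpha=\frac{s\sqrt T+\Gamma\Lambda}{D},$$
*satisfies*
$$\mathbb E\sum_{j=1}^T\bigl(F(w_j)-F(w^\star)\bigr)\le(1+12\theta)\,Ds\sqrt T+\frac{8\,\Gamma D\Lambda}{\theta}.$$

The proof is in Appendix A. The bound has the same form as the bound $O(Ds\sqrt T+LD^2)$ for $L$-smooth losses, with $\Gamma Dn\log T$ in place of $LD^2$. The coefficient of $\sqrt T$ is proportional to $s$, so averaging reduces it.

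## 3. Distributed Mini-Batch for Non-Smooth Online Prediction

We now place rule (1) in the DMB template. The only change to the communication is that each vector-sum carries two vectors.

### 3.1 The Algorithm

Let $b\ge2$ be even. Each batch consists of $b+\mu$ consecutive inputs, and $w_j$ now denotes the predictor used throughout batch $j$. The first $b$ positions of a batch are divided in advance into two halves of equal size.

> **Algorithm 1: DMB with the split Newton step (run on every node).**
>
> For $j=1,2,\ldots$:
> 1. Predict $w_j$ on this node's share of the first $b$ inputs. Keep one sum of the subgradients $g(w_j,z)$ for each half.
> 2. Start a vector-sum on the two local sums.
> 3. While it runs, predict $w_j$ on this node's share of the next $\mu$ inputs.
> 4. Divide the two totals by $b/2$ to obtain $g_j'$ and $g_j''$, and apply (1).

All nodes compute the same matrices locally, so no matrix is ever transmitted. Each input contributes at most one subgradient, evaluated at the current prediction.

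**Theorem 2.** *Let $f$ be a convex loss that satisfies the assumptions of Section 2. Let $\theta\in(0,1/4]$ and $\Lambda=16+n\ln(1+m)$. Run Algorithm 1 with the parameters of Theorem 1 for $s=\sigma/\sqrt b$ and $T=\lceil m/(b+\mu)\rceil$. Then*
$$\mathbb E[R(m)]\le(1+12\theta)\,D\sigma\sqrt{\Bigl(1+\frac\mu b\Bigr)m}+\frac{9(b+\mu)\Gamma D\Lambda}{\theta}.\tag{2}$$
*If $\mu\ge1$, the values of $b$ and $\theta$ given in the proof yield*
$$\mathbb E[R(m)]\le D\sigma\sqrt m+60\,D\,(\sigma^2\Gamma\mu\Lambda m)^{1/3}+180\,\mu\Gamma D\Lambda.\tag{3}$$
*Moreover, any $b=\Theta(m^\rho)$ with $\rho\in(0,1/2)$, together with $\theta=\min\{1/4,1/\ln m\}$, gives $\mathbb E[R(m)]\le D\sigma\sqrt m+o(\sqrt m)$.*

In our normalization, the main theorem of Dekel et al. has leading term $\sqrt2D\sigma\sqrt m$, and the constant step size analyzed in their appendix lowers this to $D\sigma\sqrt m$. Both results need smoothness. Theorem 2 attains the smaller term without it. It allows the same range of batch sizes, and its remainder has the same order in $m$ up to a logarithm.

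The price is that the remainder depends on $n$. Some such dependence is necessary: even when $\sigma=0$, gradient-based methods suffer regret $\Omega(GD\sqrt m)$ on non-smooth losses if $n$ is large relative to $m$ (Nemirovski and Yudin, 1983).

**Proof.** Let $\mathcal F_j$ be generated by the inputs of the first $j$ batches. Given $\mathcal F_{j-1}$, the vectors $g_j'$ and $g_j''$ are averages of two disjoint sets of $b/2$ independent subgradients at $w_j$. Hence Condition H holds with $h_j=\bar g(w_j)$ and $2s^2=2\sigma^2/b\le\sigma^2$.

Each input of batch $j$ is independent of $w_j$, so it contributes $\mathbb E[F(w_j)-F(w^\star)]\ge0$ to the expected regret. Theorem 1 therefore gives
$$\mathbb E[R(m)]\le(b+\mu)\Bigl((1+12\theta)Ds\sqrt T+\frac{8\Gamma D\Lambda}\theta\Bigr).$$
Since $\sqrt T\le\sqrt{m/(b+\mu)}+1$ and $(1+12\theta)Ds\le\Gamma D\Lambda/\theta$, we obtain (2). The last claim of the theorem follows by substitution.

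For (3), let $X=D\sigma\sqrt m$ and $Y=\mu\Gamma D\Lambda$. Take $\theta=1/(2\ell)$ and $b=2\ell\mu$ for an integer $\ell\ge2$. Then $\mu/b=\theta$ and $(1+12\theta)\sqrt{1+\theta}\le1+14\theta$, so (2) is at most
$$X+7X/\ell+45\,\ell^2Y.$$
Choose $\ell=\max\{2,\lceil\frac12(X/Y)^{1/3}\rceil\}$. Then $7X/\ell\le14X^{2/3}Y^{1/3}$ and $\ell^2\le4+(X/Y)^{2/3}$, which gives (3). ∎

### 3.2 Optimality of the Leading Term

Call an algorithm *gradient-based* if all it learns from an input $z$ is one subgradient $g(w,z)$, at a point $w\in W$ chosen before $z$ is drawn. The algorithm may be randomized, the point $w$ may differ from its prediction, and there is no latency.

**Theorem 3.** *For every $\eta>0$ there is a dimension $n$ with the following property. Let $D,G,\sigma>0$, let $W\subset\mathbb R^n$ be a ball of radius $D$, and let $m$ be sufficiently large. For every gradient-based algorithm there is a problem that satisfies the assumptions of Section 2 and on which*
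$$\mathbb E[R(m)]\ge(1-\eta)D\sigma\sqrt m.$$

The proof is in Appendix B.1. The dimension does not grow with $m$, so the remainder in (3) is $o(\sqrt m)$ on these problems. Hence $1$ is the smallest leading constant that is valid in every dimension, for serial and distributed algorithms alike.

## 4. Stochastic Optimization

In stochastic optimization the algorithm outputs one point $\hat w$ and is judged by the gap $F(\hat w)-F(w^\star)$. The nodes may now wait while a vector-sum completes.

### 4.1 Optimization with Distributed Mini-Batches

Theorem 1 and Jensen's inequality give the following bound.

**Corollary 4.** *Suppose that $b$ divides $m$. Run Algorithm 1 as in Theorem 2 with $\mu=0$, and let $\hat w$ be the average of $w_1,\ldots,w_{m/b}$. Then*
$$\mathbb E[F(\hat w)-F(w^\star)]\le(1+12\theta)\frac{D\sigma}{\sqrt m}+\frac{8\,b\,\Gamma D\Lambda}{\theta m}.$$

For $\sigma>0$, with $b$ and $\theta$ as in the last claim of Theorem 2, the bound is $(1+o(1))D\sigma/\sqrt m$. Each node computes $m/k$ subgradients, while the number of updates and vector-sums is $m/b=o(m)$. The speed-up over one node is therefore asymptotically linear in $k$.

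### 4.2 Logarithmic Dependence on the Lipschitz Constant

The second term in Corollary 4 is linear in $G$. In the serial setting, this dependence becomes logarithmic if we give less weight to steps whose subgradient is large in the current metric.

**Theorem 5.** *Under the assumptions of Section 2, for every $\epsilon>0$ there is an algorithm that uses*
$$O\Bigl(\frac{\sigma^2D^2}{\epsilon^2}+n^2\ln^4\Bigl(2+n+\frac{\Gamma D}\epsilon\Bigr)\Bigr)$$
*stochastic subgradients and returns $\hat w\in W$ with $F(\hat w)-F(w^\star)\le\epsilon$ with probability at least $3/4$.*

The algorithm and its analysis are in Appendix A.3. The best earlier bounds for this problem that we know of are $O(\Gamma^2D^2/\epsilon^2)$, by stochastic gradient descent, and $\tilde O(n\sigma^2D^2/\epsilon^2+n)$, by Marsden et al. (2025, Corollary 4). Theorem 5 improves on the latter once $\sigma D/\epsilon$ exceeds $\sqrt n$ by a polylogarithmic factor. Once $\sigma D/\epsilon$ exceeds $n$ by such a factor, the bound is $O(\sigma^2D^2/\epsilon^2)$, which is the classical lower bound for linear losses in one dimension.

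### 4.3 A Lower Bound

Without noise, cutting plane methods need only $\tilde O(n)$ subgradients. One might therefore hope to replace $n^2$ by $n$ in Theorem 5. This is impossible.

**Theorem 6.** *There is an absolute constant $C$ such that the following holds for all integers $N\ge1$ and $n\ge2$ with $n\ge CN^4\ln n$. Consider any randomized algorithm that makes fewer than $\lfloor Nn/(8\ln(4n))\rfloor$ stochastic gradient queries, at arbitrary points of $\mathbb R^n$. There exist*

- *a differentiable, convex, $2n^3$-Lipschitz function $F:\mathbb R^n\to\mathbb R$ with a minimizer of norm at most $4$, and*
- *an oracle that returns $\nabla F(w)$ plus independent centered Gaussian noise of total variance $\sigma^2\le CN^8\ln n$,*

*for which the output satisfies $F(\hat w)>\min F+1$ with probability at least $0.9$.*

The proof is in Appendix B.2. Take $N=\lfloor n^{1/8}\rfloor$, $D=4$ and $\epsilon=1$. Then $\sigma^2D^2/\epsilon^2+n=O(n\log n)$, yet $\Omega(n^{9/8}/\log n)$ queries are needed. All parameters are polynomial in $n$, so polylogarithmic factors cannot close this gap. This answers Open Problem 1 of Marsden et al. (2025) in the negative.

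## 5. Related Work

The network model, the DMB template and the passage from a serial variance bound to a distributed regret bound are due to Dekel et al. (2012). For smooth losses, later work studies acceleration (Cotter et al., 2011), delayed gradients (Agarwal and Duchi, 2011; Stich and Karimireddy, 2020), and inputs that are partly adversarial (Sachs et al., 2022). The lower-order terms in that line of work are free of the dimension, and we do not improve them.

Duchi et al. (2012) showed that mini-batches also help for non-smooth losses. With $T$ batches of size $b$, their randomized smoothing method has gap $O(\Gamma Dn^{1/4}/T+\Gamma D/\sqrt{bT})$. Bubeck et al. (2019), Carmon et al. (2023) and Jambulapati et al. (2024) reduce the number of rounds to $\tilde O(n^{1/3}(\Gamma D/\epsilon)^{2/3})$. These methods need fewer rounds than ours. However, their sample bounds are at least of order $\Gamma^2D^2/\epsilon^2$, because the random perturbation creates variance of order $G^2$ even when $\sigma=0$.

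The closest work on optimization is that of Marsden et al. (2025), which builds on Sidford and Zhang (2023). They obtain $\tilde O(\sigma^2D^2/\epsilon^2+n)$ when the noise is of order $\sigma/\sqrt n$ in every direction, and lose a factor of $n$ under a variance bound alone. Theorem 5 shows that this factor disappears at high accuracy. Theorem 6 shows that the two noise models nevertheless have different complexities.

Our potential function is that of the online Newton step (Hazan et al., 2007). MetaGrad (van Erven and Koolen, 2016) applies this method to general convex losses through quadratic surrogates. For bounded gradients, taking expectations in its regret bound gives a leading term of order $D\sigma\sqrt{nm\log m}$. Multiplying independent estimates to remove a bias is a standard statistical device, and unbiased but indefinite curvature estimates appear in bandit convex optimization (Lattimore and György, 2023). The recursion in Lemma 7 comes from the analysis of least squares with adaptive designs (Lai and Wei, 1982). To our knowledge, rule (1) and the bounds derived from it are new.

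Both lower bounds use the maximum of shifted random linear functions, following Nemirovski (1994) and Bubeck et al. (2019). Revealing a gradient only with small probability, as in Theorem 3, is also used by Arjevani et al. (2023). The additional ingredient in Theorem 6 is a noisy system of linear constraints that must be solved again each time a new linear function is discovered.

## 6. Conclusions and Further Research

In any fixed dimension, the asymptotic regret of distributed online prediction is controlled by the gradient variance, whether or not the loss is smooth. The algorithm that achieves this communicates only twice as much per batch as the original DMB algorithm.

Several questions remain open. We do not know the optimal remainder in (3). The smallest exponent $c$ for which $\tilde O(\sigma^2D^2/\epsilon^2+n^c)$ subgradients suffice lies between $9/8$ and $2$, and we have not determined it. Finally, rule (1) stores an $n\times n$ matrix and computes an eigenvalue and a projection once per batch. A variant with nearly linear memory would be more useful in high dimensions.

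## Appendix A. Non-Smooth Stochastic Online Prediction in the Serial Setting

We first prove two lemmas about rule (1) under Condition H, and then derive Theorems 1 and 5. Throughout, $\xi_j'=g_j'-h_j$, $\xi_j''=g_j''-h_j$ and $\xi_j=(\xi_j'+\xi_j'')/2$. Given $\mathcal F_{j-1}$, the vector $\xi_j$ has mean zero and second moment at most $s^2$.

### A.1 Two Lemmas

The first lemma compares $A_j$ with the matrix that we would build if there were no noise.

**Lemma 7.** *Let $0<\kappa\le\alpha/\gamma$ and $\Lambda\ge16+n\ln(1+TG^2/\kappa)$. Define*
$$V_j=\kappa I+\sum_{i\le j}h_ih_i^\top,\qquad a_j=\|h_j\|^2_{V_{j-1}^{-1}}.$$
*Then $\sum_{j\le T}\ln(1+a_j)\le\Lambda$. Moreover, there is a random variable $Z\ge0$ with $\mathbb EZ\le4s^2(\Lambda+\sqrt T)$ such that, with $\Xi=2/\gamma+2Z/\alpha$,*
$$\beta_T\le\kappa+Z,\qquad A_j^{-1}\preceq\Xi\,V_j^{-1}\quad(0\le j\le T).$$

**Proof.** The first claim follows from $\det V_j=(1+a_j)\det V_{j-1}$ and $V_T\preceq(\kappa+TG^2)I$. It implies $\sum_ja_j/(1+a_j)\le\Lambda$.

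Define
$$C_j=\sum_{i\le j}h_i\xi_i^\top,\qquad E_j=\frac12\sum_{i\le j}\bigl(\xi_i'(\xi_i'')^\top+\xi_i''(\xi_i')^\top\bigr),\qquad Y_j=\|V_j^{-1/2}C_j\|_F^2,$$
where $\|\cdot\|_F$ is the Frobenius norm. Let $Z=2\max_{j\le T}Y_j+\max_{j\le T}\|E_j\|_F$. Expanding the products in (1) gives
$$Q_j=V_j-\kappa I+C_j+C_j^\top+E_j.$$
For a unit vector $v$,
$$2|v^\top C_jv|\le2\|v\|_{V_j}\sqrt{Y_j}\le\tfrac12\|v\|_{V_j}^2+2Y_j.$$
Hence $Q_j\succeq\frac12V_j-(\kappa+Z)I$, which proves $\beta_T\le\kappa+Z$. Using $\gamma\kappa\le\alpha$ and then $\alpha I\preceq A_j$, we also get
$$\tfrac\gamma2V_j\preceq A_j+\gamma ZI\preceq(1+\gamma Z/\alpha)A_j.$$
Inverting gives $A_j^{-1}\preceq\Xi V_j^{-1}$.

It remains to bound $\mathbb EZ$. By conditional independence, $(E_j)$ is a martingale whose increments have expected squared Frobenius norm at most $4s^4$. Doob's $L^2$ inequality gives $\mathbb E\max_j\|E_j\|_F\le4s^2\sqrt T$.

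Next let $p_j=C_{j-1}^\top V_{j-1}^{-1}h_j$. Both $p_j$ and $a_j$ are $\mathcal F_{j-1}$-measurable. The Sherman–Morrison formula gives
$$Y_j-Y_{j-1}=\frac{-\|p_j\|^2+2\langle p_j,\xi_j\rangle+a_j\|\xi_j\|^2}{1+a_j}.\tag{4}$$
We sum over $j$, take expectations and use $Y_T\ge0=Y_0$ to obtain
$$\mathbb E\sum_j\frac{\|p_j\|^2}{1+a_j}\le\mathbb E\sum_j\frac{a_j\|\xi_j\|^2}{1+a_j}\le s^2\Lambda.$$
The martingale $M_j=\sum_{i\le j}2\langle p_i,\xi_i\rangle/(1+a_i)$ therefore satisfies $\mathbb EM_T^2\le4s^4\Lambda$. Dropping the negative term in (4) and applying Doob's inequality again,
$$\mathbb E\max_jY_j\le4s^2\sqrt\Lambda+s^2\Lambda\le2s^2\Lambda,$$
where the last step uses $\Lambda\ge16$. ∎

The second lemma is the potential argument. Write
$$e_j=w_j-w^\star,\qquad d_j=w_{j+1}-w_j,\qquad r_j=\langle h_j,e_j\rangle,$$
$$\Phi_j=\|e_j\|^2_{A_{j-1}},\qquad S_j=-2\langle g_j,d_j\rangle-\|d_j\|^2_{A_j}.$$

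**Lemma 8.** *Let $\tau\in\{0,\ldots,T\}$ be random, with $\{j\le\tau\}\in\mathcal F_{j-1}$ for every $j\ge1$. Then*
$$\mathbb E\Bigl[\Phi_{\tau+1}+\sum_{j\le\tau}(2r_j-\gamma r_j^2)\Bigr]\le\alpha D^2+4\gamma D^2\,\mathbb E\beta_T+\sum_{j\le T}\mathbb ES_j.\tag{5}$$
*Furthermore,*
$$\mathbb ES_j\le2\,\mathbb E\|h_j\|^2_{A_j^{-1}}+\frac{2s^2}\alpha,\tag{6}$$
$$\mathbb ES_j\le\Bigl(1+\gamma D\sqrt{2G^2+4s^2}\Bigr)^2\Bigl(\mathbb E\|h_j\|^2_{A_{j-1}^{-1}}+\frac{s^2}\alpha\Bigr).\tag{7}$$

**Proof.** The optimality condition for $w_{j+1}$ gives $\langle g_j+A_jd_j,e_{j+1}\rangle\le0$, which rearranges to
$$2\langle g_j,e_j\rangle\le\|e_j\|^2_{A_j}-\Phi_{j+1}+S_j.$$
Since $\|e_j\|\le2D$,
$$\|e_j\|^2_{A_j}\le\Phi_j+\gamma\langle g_j',e_j\rangle\langle g_j'',e_j\rangle+4\gamma D^2(\beta_j-\beta_{j-1}).$$
Given $\mathcal F_{j-1}$, the term $\langle g_j,e_j\rangle$ has mean $r_j$. By independence, the product $\langle g_j',e_j\rangle\langle g_j'',e_j\rangle$ has mean exactly $r_j^2$. Also $\Phi_1\le\alpha D^2$, and $S_j\ge0$ because $w_j$ is feasible in (1). Summing over $j\le\tau$ and taking expectations proves (5).

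Inequality (6) follows from
$$S_j\le\|g_j\|^2_{A_j^{-1}}\le2\|h_j\|^2_{A_j^{-1}}+2\|\xi_j\|^2/\alpha.$$

For (7), abbreviate $\|\cdot\|_{A_{j-1}^{-1}}$ to $\|\cdot\|_*$. We have $\|d_j\|\le2D$ and
$$\|d_j\|_{A_j}^2\ge\|d_j\|^2_{A_{j-1}}+\gamma\langle g_j',d_j\rangle\langle g_j'',d_j\rangle.$$
Therefore
$$
\begin{aligned}
S_j&\le2\|d_j\|_{A_{j-1}}\bigl(\|g_j\|_*+\gamma D\|g_j'\|_*\|g_j''\|\bigr)-\|d_j\|^2_{A_{j-1}}\\
&\le\bigl(\|g_j\|_*+\gamma D\|g_j'\|_*\|g_j''\|\bigr)^2.
\end{aligned}
$$
Let $B=\|h_j\|_*^2+s^2/\alpha$. Given $\mathcal F_{j-1}$, the second moments of $\|g_j\|_*$, $\|g_j'\|_*$ and $\|g_j''\|$ are at most $B$, $2B$ and $G^2+2s^2$ respectively, and the last two variables are independent. Minkowski's inequality gives (7). ∎

### A.2 Proof of Theorem 1

Let $P=s\sqrt T+\Gamma\Lambda=\alpha D$. We apply Lemma 7 with $\kappa=G^2$, which is at most $\alpha/\gamma=\Gamma P/\theta$. Since $s\le\Gamma/\sqrt2$ and $\Gamma\le P/16$,
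$$\kappa+\mathbb EZ\le\Gamma P/16+4sP\le3\Gamma P,\qquad \mathbb E\,\Xi\le\Gamma D\,(2/\theta+6).$$
This choice of $\kappa$ gives $a_j\le1$, and so $a_j\le\frac32\ln(1+a_j)$. Hence
$$\mathbb E\sum_j\|h_j\|^2_{A_{j-1}^{-1}}\le\tfrac32\Lambda\,\mathbb E\,\Xi\le\Gamma D\Lambda\,(3/\theta+9).$$

The first factor in (7) is at most $(1+\sqrt2\,\theta)^2\le1+4\theta$, and $Ts^2/\alpha\le Ds\sqrt T$. By convexity, $0\le F(w_j)-F(w^\star)\le r_j\le2GD$, so $2r_j-\gamma r_j^2\ge2(1-\theta)r_j$. Inequality (5) with $\tau=T$ now gives
$$
\begin{aligned}
2(1-\theta)\,\mathbb E\sum_jr_j&\le(1+12\theta)DP+(1+4\theta)\bigl(Ds\sqrt T+\Gamma D\Lambda(3/\theta+9)\bigr)\\
&\le(2+16\theta)Ds\sqrt T+(22+6/\theta)\,\Gamma D\Lambda.
\end{aligned}
$$
For $\theta\le1/4$ we have $22+6/\theta\le12/\theta$ and $(1+8\theta)/(1-\theta)\le1+12\theta$. Dividing by $2(1-\theta)\ge3/2$ completes the proof. ∎

### A.3 Proof of Theorem 5

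**Parameters.** Increasing $\sigma$ if necessary, we assume $\sigma\ge\epsilon/D$. This changes the claimed bound by at most a constant factor. We need an even integer $b$ and an integer $T$ such that, with $\Lambda=16+n\ln(1+TG^2/\sigma^2)$,
$$b\ge8\ln(10T),\qquad T\ge1300^2\,b\Lambda^2,\qquad bT\ge(200\,\sigma D/\epsilon)^2.\tag{8}$$
Let $\ell=\ln(2+n+\Gamma D/\epsilon)$, and take
$$b=2\lceil c\ell\rceil,\qquad T=\bigl\lceil(200\sigma D/\epsilon)^2/b+c^2n^2\ell^3\bigr\rceil.$$
Then $\ln T=O(\ell+\ln c)$ and $\Lambda=O(n(\ell+\ln c))$, so (8) holds for a large absolute constant $c$. The algorithm uses $2bT=O(\sigma^2D^2/\epsilon^2+n^2\ell^4)$ subgradients. Set
$$s=\frac\sigma{\sqrt b},\qquad P=s\sqrt T,\qquad\alpha=\frac PD,\qquad\gamma=\frac1{60\sigma D},\qquad u=\frac\sigma{\sqrt\alpha}.$$
By (8), $P\ge1300\,\sigma\Lambda$.

**Algorithm.** At step $j$, draw $b$ subgradients at $w_j$, and let $\nu_j$ be a median of their $A_{j-1}^{-1}$-norms. Set $\omega_j=\min\{1,4u/\nu_j\}$. Draw $b$ further subgradients at $w_j$, let $g_j'$ and $g_j''$ be $\omega_j$ times the averages of the two halves, and apply (1). After $T$ steps, output
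$$\hat w=\frac{\sum_j\omega_jw_j}{\sum_j\omega_j}.$$
We include the samples that define $\nu_j$ in $\mathcal F_{j-1}$. Condition H then holds with $h_j=\omega_j\bar g(w_j)$, and $r_j\ge\omega_j(F(w_j)-F(w^\star))\ge0$.

**The weights.** Call step $j$ *accurate* if $\nu_j$ is within $2u$ of $\|\bar g(w_j)\|_{A_{j-1}^{-1}}$. Since $A_{j-1}\succeq\alpha I$, Chebyshev's inequality shows that each sampled norm is this close with conditional probability at least $3/4$. By Hoeffding's inequality, all steps are accurate except with probability $Te^{-b/8}\le0.1$. At an accurate step,
$$\|h_j\|_{A_{j-1}^{-1}}\le6u,\qquad\text{and}\qquad\|h_j\|_{A_{j-1}^{-1}}\ge2u\ \text{ if }\omega_j<1.\tag{9}$$

**The potential.** Let $\tau$ be the largest $t\le T$ such that every step $j\le t$ is accurate and has $\Phi_j\le100DP$. For $j\le\tau$, (9) gives $r_j\le6u\sqrt{100DP}=1/\gamma$, so $2r_j-\gamma r_j^2\ge r_j$.

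Lemma 7 with $\kappa=\sigma^2$ gives $\kappa+\mathbb EZ\le5\sigma P$ and $\mathbb E\,\Xi\le130\,\sigma D$. It also gives
$$\sum_j\|h_j\|^2_{A_j^{-1}}\le\Xi\sum_j\frac{a_j}{1+a_j}\le\Xi\Lambda.$$
By (5) and (6),
$$\mathbb E\Bigl[\Phi_{\tau+1}+\sum_{j\le\tau}r_j\Bigr]\le DP+\tfrac13DP+260\,\sigma D\Lambda+2DP\le4DP.$$
We apply Markov's inequality to this quantity and to $\Xi$. With probability at least $1-0.1-0.04-0.1>3/4$, all steps are accurate,
$$\Phi_{\tau+1}+\sum_{j\le\tau}r_j\le100DP,\qquad\text{and}\qquad\Xi\le1300\,\sigma D.$$
On this event, the maximality of $\tau$ forces $\tau=T$.

**The total weight.** On the same event, every step with $\omega_j<1$ has $a_j\ge4u^2/\Xi\ge\sigma/(325P)$ by (9), and hence $\ln(1+a_j)\ge\sigma/(650P)$. By Lemma 7, the number of such steps is at most
$$650\,\Lambda P/\sigma\le650\,\Lambda\sqrt T\le T/2.$$
Thus $\sum_j\omega_j\ge T/2$, and Jensen's inequality gives
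$$F(\hat w)-F(w^\star)\le\frac{200DP}{T}=\frac{200\,\sigma D}{\sqrt{bT}}\le\epsilon.\qquad∎$$

## Appendix B. Lower Bounds

Each proof draws a problem at random. It then compares the actual run with an *ideal run*, in which the oracle ignores the pieces of the function that the algorithm has not yet reached. The two runs share all their randomness. Auxiliary notation is local to each proof.

### B.1 Proof of Theorem 3

By translation and scaling, let $W$ be the unit ball. Fix a large integer $N$, and let $n=N^7$ and $\delta=N^{-2}$. Draw $v_1,\ldots,v_N$ independently and uniformly from $\{\pm n^{-1/2}\}^n$. Let $z$ be Bernoulli with mean $N/m$, and define
$$\phi(w)=\max_{j\le N}\{\langle v_j,w\rangle-3j\delta\},\qquad f(w,z)=z\,\sigma\sqrt{m/N}\,\phi(w).$$
The subgradient is taken from the first maximizing piece, and its second moment is $\sigma^2$. We have $F=\sigma\sqrt{N/m}\,\phi$, and the mean subgradient has norm at most $G$ once $m$ is large.

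In the ideal run, the $j$th input with $z=1$ is answered using only the first $\min\{j,N\}$ pieces. Its query point $q_j$ is independent of $v_j,\ldots,v_N$. (If there is no such input, set $q_j=0$.) For any $q$ in the unit ball that is independent of $v_l$, Chebyshev's inequality gives
$$\Pr(|\langle v_l,q\rangle|>\delta)\le1/(n\delta^2)=N^{-3}.$$
So with probability at least $1-1/N$,
$$|\langle v_l,q_j\rangle|\le\delta\quad(j\le l\le N),\qquad|\langle v_l,v_j\rangle|\le\delta\quad(j<l\le N).$$
On this event, piece $j$ strictly exceeds all later pieces at $q_j$, so the two runs coincide. Evaluating $\phi$ at $-\sum_jv_j/\|\sum_jv_j\|$ also gives
$$\min_W\phi\le-\frac{1-1/N}{\sqrt{N+1}}.$$

Fix $t\le(1-N^{-1/4})m$. The number of earlier inputs with $z=1$ has mean at most $N-N^{3/4}$ and variance at most $N$. It is therefore less than $N$ except with probability $N^{-1/2}$. In that case the ideal prediction $w_t$ does not depend on $v_N$, so $\phi(w_t)\ge-\delta-3N\delta\ge-4/N$ except with probability $N^{-3}$.

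Since $F(w_t)-F(w^\star)$ is never negative, the expected regret, averaged over the vectors $v_j$, is at least
$$\bigl\lfloor(1-N^{-1/4})m\bigr\rfloor\,\bigl(1-3N^{-1/2}\bigr)\,\sigma\sqrt{\frac Nm}\,\Bigl(\frac{1-1/N}{\sqrt{N+1}}-\frac4N\Bigr).$$
For $N$ large in terms of $\eta$, and all large $m$, this is at least $(1-\eta)\sigma\sqrt m$. Some fixed choice of the vectors attains at least the average. ∎

### B.2 Proof of Theorem 6

Let $m=\lfloor Nn/(8\ln(4n))\rfloor$. By padding, we assume that the algorithm makes exactly $m$ queries and that the last one is its output.

**The function.** Set
$$\delta=\frac1{500N^2},\quad\beta=\frac1{20N},\quad\lambda=180N^{3/2},\quad K=n^3,\quad p=\lceil8\delta^{-2}\ln n\rceil,\quad q=n-p.$$
If $C$ is large then $p\le n/2$, and in particular $n\ge10^6$. Write $w=(x,y)\in\mathbb R^p\times\mathbb R^q$. Draw $v_1,\ldots,v_N$ uniformly from $\{\pm p^{-1/2}\}^p$ and $a_1,\ldots,a_q$ from $\mathcal N(0,2\lambda^2I_p)$. The *pieces* are
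$$
\begin{aligned}
H_j(w)&=8\sqrt N\langle v_j,x\rangle-j/N-c_j &&(j\le N),\\
V_{i,\pm}(w)&=\pm(Ky_i-\langle a_i,x\rangle)-4-c_{i,\pm} &&(i\le q),\\
U(w)&=K(\|x\|-2)-4-c_0,
\end{aligned}
$$
where each offset $c$ is uniform on $[0,\beta]$, and all draws are independent. There are at most $2n$ pieces. Let $M(w)$ be their maximum. Since $K\ge24\sqrt N+6$,
$$\|x\|>3\ \Longrightarrow\ U(w)\ge8\sqrt N\|x\|+1\ge\max_jH_j(w)+1.\tag{10}$$

To obtain a differentiable function, add an independent uniform variable on $[-\eta,\eta]$ to each piece, and let $F(w)$ be the expectation of the maximum over these variables. The number $\eta\in(0,\beta/4)$ is fixed below.

The function $F$ is convex and $|F-M|\le\eta$. At each $w$, the perturbed maximum is almost surely attained by a single piece. That piece is differentiable at $w$, because $U$ is far below the maximum when $x=0$. By dominated convergence, $F$ is differentiable. If one piece exceeds all the others by more than $2\eta$ at $w$, then $\nabla F(w)$ is the gradient of that piece.

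At time $t$ the oracle returns $\nabla F(w_t)+(z_t,0)$, with independent $z_t\sim\mathcal N(0,2N\lambda^2I_p)$. Its variance is $2N\lambda^2p\le CN^8\ln n$.

**The ideal run.** We keep a counter $J$, initially $1$. The *open* pieces are $U$, all $V_{i,\pm}$, and the $H_j$ with $j\le J$. The others are *closed*. A query is *advancing* if $J\le N$ and every open piece is at most $-(J+\frac12)/N$ at the query point. An advancing query increases $J$ by one. After this possible increase, the oracle selects the largest open piece, with a fixed rule for ties, and returns its gradient plus $(z_t,0)$.

For a fixed sequence $\pi$ of $m$ piece labels, we also define the *$\pi$-run*, in which query $t$ is answered using piece $\pi_t$ regardless of its value. (If this calls for the gradient of $U$ at $x=0$, use zero.) The ideal run equals the $\pi$-run for the sequence that it selects, and there are at most $(2n)^m$ sequences.

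We now define four events of high probability.

**Event 1: bounded coefficients.** We have $\mathbb E\sum_i\|a_i\|^2=2\lambda^2pq\le n^3$. So $\sum_i\|a_i\|^2\le n^4$ except with probability $1/n$.

**Event 2: closed pieces stay hidden.** Fix $l\le N$. The queries issued in the ideal run while $J<l$ do not depend on $v_l$, and neither does the decision whether they are advancing. We require $|\langle v_l,e\rangle|\le\delta$ for each of the following unit vectors $e$:

- the directions of the nonzero $x$-parts of these queries;
- the Gram–Schmidt basis of the span of the $x$-parts of the advancing queries among them;
- the vectors $v_j$ with $j\ne l$.

By Hoeffding's inequality, each requirement fails with probability at most $2e^{-p\delta^2/2}\le2n^{-4}$. Over all $l$ there are at most $N(m+2N)\le3n^3$ requirements, so the event fails with probability at most $6/n$.

**Event 3: no near ties.** We require that no two pieces are within $2\eta$ of each other at any query of any $\pi$-run. The queries of a fixed $\pi$-run do not depend on the offsets. The failure probability is therefore at most $(2n)^{m+2}\,m\cdot4\eta/\beta$. We choose $\eta$ so that this is at most $1/n$.

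**Event 4: the linear constraints are rarely solved.** We require that no $\pi$-run has a subsequence of $N$ queries $(x^{(j)},y^{(j)})$ such that, for all $j\le N$ and $i\le q$,
$$\operatorname{dist}\bigl(x^{(j)},\operatorname{span}\{x^{(1)},\ldots,x^{(j-1)}\}\bigr)\ge\frac9\lambda,\qquad\bigl|Ky^{(j)}_i-\langle a_i,x^{(j)}\rangle\bigr|\le4.\tag{11}$$

Fix $\pi$ and the $N$ query times. Condition on the algorithm's internal randomness, on all the $v_j$, on $\mp a_i+z_t$ at the times when $\pi_t=V_{i,\pm}$, and on $z_t$ at all other times. This determines every query of the $\pi$-run.

Suppose that index $i$ occurs $m_i$ times in $\pi$. Under the conditioning, the $a_i$ are independent Gaussian vectors with covariances
$$\Bigl(\frac1{2\lambda^2}+\frac{m_i}{2N\lambda^2}\Bigr)^{-1}I_p.$$
Since $m\le Nq/2$, at least $q/2$ indices have $m_i\le N$. For these the covariance is at least $\lambda^2I_p$.

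Take such an index $i$, and assume the distance condition in (11). Given also the values $\langle a_i,x^{(l)}\rangle$ for $l<j$, the variable $\langle a_i,x^{(j)}\rangle$ is Gaussian with standard deviation at least $9$. It falls in a prescribed interval of length $8$ with probability at most $8/(9\sqrt{2\pi})<1/e$.

Thus (11) holds with probability at most $e^{-Nq/2}\le e^{-Nn/4}$. There are at most $(2n)^m2^m$ choices of the label sequence and the times, so Event 4 fails with probability at most $(4n)^me^{-Nn/4}\le e^{-Nn/8}$.

All four events hold with probability at least $1-8/n-e^{-Nn/8}\ge0.9$. We assume them from now on.

**The function is admissible.** By Event 1, every piece is $2n^3$-Lipschitz, and so is $F$. Let $x^\circ=-N^{-1/2}\sum_jv_j$ and $y^\circ_i=\langle a_i,x^\circ\rangle/K$. Event 2 gives $\|x^\circ\|\le2$ and $\langle v_j,x^\circ\rangle\le-1/(2\sqrt N)$. Hence $M(x^\circ,y^\circ)\le-4$, and $\min F\le-4+\eta$.

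Any point with $M\le0$ has $\|x\|\le3$ by (10), and has $|Ky_i-\langle a_i,x\rangle|\le5$ for all $i$. It follows that $\|y\|\le(3n^2+5\sqrt n)/K\le1$. So $F$ has a minimizer of norm at most $4$.

**The two runs coincide.** Consider an ideal query with $\|x\|\le3$, issued when the counter is $J$. Since $24\sqrt N\delta\le\beta$, Event 2 gives
$$-l/N-2\beta\le H_l(w)\le-l/N+\beta\qquad(J<l\le N).\tag{12}$$
If the query is not advancing, some open piece exceeds $-(J+\frac12)/N$, and so exceeds every closed piece by at least $\beta$. If it is advancing and some pieces remain closed, then by (12) the newly opened piece $H_{J+1}$ exceeds them by at least $\beta$. When $\|x\|>3$, the open piece $U$ exceeds every closed piece by at least $1$, by (10).

In every case the selected piece is the largest of all pieces, and by Event 3 its margin exceeds $2\eta$. Its gradient is therefore $\nabla F(w)$. By induction on $t$, the actual run equals the ideal run.

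**The algorithm fails.** Suppose that the output has $F\le\min F+1$. Then $M\le-3+2\eta\le-2$ there, so $\|x\|\le3$. If the counter were below $N$, (12) would give $H_N>-2$, a contradiction. If it equals $N$, the last query is advancing. So the run contains $N$ advancing queries $(x^{(j)},y^{(j)})$.

At the $j$th of them, every open piece is at most $-(j+\frac12)/N$. This gives $\|x^{(j)}\|\le3$, the second condition in (11), and
$$8\sqrt N\langle v_j,x^{(j)}\rangle\le-\frac1{2N}+\beta.$$
Let $\Pi$ be the orthogonal projection onto the span of $x^{(1)},\ldots,x^{(j-1)}$. These queries were issued while $J<j$, so Event 2 gives $\|\Pi v_j\|\le\sqrt N\delta$. Hence
$$8\sqrt N\,|\langle v_j,\Pi x^{(j)}\rangle|\le24N\delta\le\beta.$$
Combining the last two displays,
$$\|x^{(j)}-\Pi x^{(j)}\|\ge\frac{1/(2N)-2\beta}{8\sqrt N}=\frac1{20N^{3/2}}=\frac9\lambda.$$
Thus (11) holds, which contradicts Event 4.

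We have shown that, with probability at least $0.9$, the function is admissible and the algorithm fails. By averaging, there is an admissible function on which the algorithm fails with probability at least $0.9$. ∎
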